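# The Number of Duality Map Evaluations Needed to Minimize Errors in a Smooth, Strictly Convex Norm on $\mathbb R^m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of minimizing, to relative accuracy $\varepsilon$, the residual of an inconsistent system of $m$ linear equations of rank $n$. The norm is smooth, strictly convex, and within a factor two of the Euclidean norm. It is accessible only through its two duality maps, exact line searches, and Euclidean proximal maps, while least squares computations are free. Let $d=\min(n,m-n-1)$. For $d\ge16$ and $\varepsilon\le(1000d)^{-4}$, we prove that order $d\log(1/\varepsilon)$ such operations are necessary and sufficient, in the worst case, for deterministic methods. For large $d$ and $\varepsilon\le d^{-C}$, with $C$ an absolute constant, randomization saves at most a factor of order $\log d$.

## 1. Introduction

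Let $A$ be a real $m\times n$ matrix of rank $n$, and suppose that the system
$$Ax=b$$
is inconsistent. Given a smooth, strictly convex norm on $\mathbb R^m$, we look for an *$\varepsilon$-solution*, i.e., an $x$ for which $\|b-Ax\|$ is at most $1+\varepsilon$ times its minimum.

Continuing the work in [13, 15], Owens and Sreedharan [14] gave an algorithm which converges for every such norm. It uses least squares solutions, the duality map of the norm, the duality map of the dual norm, and exact line searches. They pointed out that they had no estimate of the progress made in an iteration. We ask how fast *any* method built from these operations can be. We also allow Euclidean projections on the two unit balls and other proximal maps, so that splitting methods are included.

When only the norm and its gradient are available, the question belongs to a classical theory. Minimizing a convex function of $n$ variables to high accuracy takes order $n\log(1/\varepsilon)$ gradients. See Nemirovski and Yudin [11] and, for randomized methods, also Braun, Guzmán, and Pokutta [2]. Those lower bounds depend on the fact that a gradient describes the function only near a point chosen in advance. The second duality map is different, since it solves an optimization problem over the whole unit ball. Its effect can be large: if $n=m-1$, one evaluation gives the exact solution.

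Lower bounds are known for several stronger operations. For linear optimization steps, see Lan [7] and Grimmer and Liu [6]. For proximal steps, see Woodworth and Srebro [18]. For related results on saddle point problems and linear systems, see [3, 5, 12]. In these results the dimension is at least comparable with the number of steps, so they do not give the product of $d$ and $\log(1/\varepsilon)$. We know of no earlier bound of that order for methods having both duality maps.

Put $d=\min(n,m-n-1)$, and consider norms within a factor two of the Euclidean norm. For every $A$ and $b$ as above, we prove the following.

* If $d\ge16$ and $\varepsilon\le(1000d)^{-4}$, the least worst-case number $N$ of operations used by a deterministic method satisfies
$$\frac d{1800}\log\frac1\varepsilon\le N\le\Big\lceil3d\log\frac{20}\varepsilon\Big\rceil .$$
* There are absolute constants $c,C>0$ such that, for $d\ge C$ and $\varepsilon\le d^{-C}$, a randomized method needs at least $c\,d\log(1/\varepsilon)/\log d$ operations.

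The lower bounds are the contribution of this paper. The upper bound comes from applying a standard cutting plane method to the smaller of the primal and dual problems. Thus, in the stated range, no deterministic combination of all these operations improves on that choice by more than a constant factor.

Section 2 describes the operations and contains two lemmas about them. Section 3 gives the algorithm which attains the upper bound. The lower bounds are proved in Sections 4 and 5, and their scope is discussed in Section 6.

## 2. Preliminaries and Duality Theory

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the standard inner product and its norm, and $v_U$ for the orthogonal projection of $v$ on a subspace $U$. Let $V=\operatorname{Im}A$, and let $s$ be the least squares residual. After scaling, $|s|=1$. Then
$$\mathbb R^m=V\oplus\mathbb Rs\oplus W$$
orthogonally, where $\dim W=m-n-1$. The residuals $b-Ax$ fill the flat $s+V$. If $\|\cdot\|'$ denotes the dual norm, the Hahn–Banach theorem gives, for every norm,
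$$\min_{s+V}\|\cdot\|\ \cdot\ \min_{s+W}\|\cdot\|'=1.\tag{2.0.1}$$

Let $\mathcal N$ be the class of smooth, strictly convex norms satisfying $|v|/2\le\|v\|\le2|v|$. This class is closed under duality. We call $(t,y)$ a *contact pair* if
$$\|t\|=\|y\|'=\langle t,y\rangle=1.$$
In the notation of [14], $y=t^*$ and $t=y'$. Each member of a pair determines the other, and both have Euclidean length in $[1/2,2]$. Two contact pairs of one norm either agree up to sign or satisfy $|\langle t_i,y_j\rangle|<1$ for $i\ne j$.

A *method* knows $A$ and $b$ and may compute without restriction. It learns about the norm through *queries*. The answer to a query consists of a contact pair $(t,y)$ and two numbers $\alpha,\beta\ge0$. There are two kinds of queries.

*Proximal queries.* The method names $v\ne0$ and an even, lower semicontinuous, convex function $h:\mathbb R\to[0,\infty]$ with $h(0)=0$. The answer satisfies
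$$v=\alpha t+\beta y,\qquad\beta\in\partial h(\alpha).\tag{2.0.2}$$
There is exactly one answer. Indeed, if $\hat h$ is the Fenchel conjugate of $h$, then that of $h(\|\cdot\|)$ is $\hat h(\|\cdot\|')$. Hence (2.0.2) is the optimality condition for $u=\alpha t$ to minimize $h(\|u\|)+|u-v|^2/2$.

Taking $h=0$ gives $\|v\|$ and $v^*$. The indicator function of $\{0\}$ gives $\|v\|'$ and $v'$. The indicator function of $[-1,1]$ and the absolute value give the Euclidean projections of $v$ on the two unit balls.

*Search queries.* The method names a nonempty closed convex set $S\not\ni0$ lying in a subspace of dimension at most two. In a primal search, $\beta=0$ and $\alpha t$ is the point of $S$ of least norm. This is characterized by $\alpha t\in S$ and $\langle\cdot,y\rangle\ge\alpha$ on $S$. In a dual search, $\alpha=0$ and $\beta y$ is the point of $S$ of least dual norm.

The line search in [14] is a dual search, so an iteration of that algorithm costs a bounded number of queries. We shall use two properties common to both kinds of query.

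**(Q1)** An answer remains the answer for every norm in $\mathcal N$ which has $(t,y)$ as a contact pair.

**(Q2)** The nonzero vector $\alpha t+\beta y$ lies in a subspace of dimension at most two which is specified by the query.

**2.1. Lemma.** *Let $(t,y,\alpha,\beta)$ and $(\tilde t,\tilde y,\tilde\alpha,\tilde\beta)$ answer the same proximal query for two norms in $\mathcal N$. If $\langle t,\tilde y\rangle$ and $\langle\tilde t,y\rangle$ are at most $1+\Delta$, where $\Delta\ge0$, then*
$$|\alpha t-\tilde\alpha\tilde t|^2=|\beta y-\tilde\beta\tilde y|^2\le8\Delta|v|^2 .$$

*Proof.* By (2.0.2), both squares equal
$$\langle\alpha t-\tilde\alpha\tilde t,\ \tilde\beta\tilde y-\beta y\rangle\le\Delta(\alpha\tilde\beta+\tilde\alpha\beta)-(\alpha-\tilde\alpha)(\beta-\tilde\beta).$$
The last product is nonnegative because $\partial h$ is monotone. Also $|v|^2=\alpha^2|t|^2+\beta^2|y|^2+2\alpha\beta$, so $\alpha,\beta\le2|v|$. The same holds for $\tilde\alpha,\tilde\beta$. ∎

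Let $D=\{v:|v|\le1/2\}$. The next lemma is a qualitative analogue, for norms, of convex interpolation results such as those in [17].

**2.2. Lemma.** *Let finitely many pairs $(t_j,y_j)$ satisfy $\langle t_j,y_j\rangle=1$ and $|\langle t_i,y_j\rangle|<1$ for $i\ne j$. Let $I,J$ be compact sets containing $D$ such that*
$$|\langle t,y\rangle|<1,\quad|\langle t,y_j\rangle|<1,\quad|\langle t_j,y\rangle|<1\qquad(t\in I,\ y\in J,\ \text{all }j).$$
*Then some norm in $\mathcal N$ has all the $(t_j,y_j)$ as contact pairs and satisfies $\|\cdot\|<1$ on $I$ and $\|\cdot\|'<1$ on $J$.*

*Proof.* For small $\delta>0$, put $z_j=t_j-\delta y_j/|y_j|$. Let $F$ consist of $\pm I$ and the points $\pm z_j$. For large $R$, let $F_R$ be the intersection of all Euclidean balls of radius $R$ containing $F$. This body is symmetric and strictly convex, and it tends to $\operatorname{conv}F$ as $R\to\infty$. Hence $B=F_R+2\delta D$ is the unit ball of a smooth, strictly convex norm. It contains each $t_j$, and its interior contains $I$.

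For small $\delta$, the compact set $F\setminus\{z_j\}$ lies in the open half-space $\langle\cdot-z_j,y_j\rangle<0$. So for large $R$, the ball of radius $R$ with outer normal $y_j$ at $z_j$ contains $F$. Therefore
$$\|y_j\|'=\langle z_j,y_j\rangle+\delta|y_j|=1,$$
and $(t_j,y_j)$ is a contact pair. By compactness, the support function of $B$ is less than $1$ on $J$ when $\delta$ is small and $R$ is large. Since $D\subset I\cap J$, the norm belongs to $\mathcal N$. ∎

All contact pairs of a norm obtained from this lemma satisfy the strict inequalities $|t|,|y|<2$.

## 3. Algorithm

We use the center of gravity method [4, Theorem 2.1]. Suppose that a convex function on a $d$-dimensional convex body has its values in an interval of length $\Omega$. After $N$ evaluations of the function and a subgradient, this method has met a value within $\Omega(1-1/\mathrm e)^{N/d}$ of the minimum.

*Step 0.* Compute $s$, and put $N=\lceil3d\log(20/\varepsilon)\rceil$.

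*Step 1.* If $d=n$, apply $N$ steps of the method to $\|s+u\|$, $u\in V$, $|u|\le4$. Let $z$ be the best point $s+u$ found, and go to Step 4.

*Step 2.* Otherwise apply $N$ steps to $\|s+w\|'$, $w\in W$, $|w|\le4$. Record the gradients $t_j=(s+w_j)'$.

*Step 3.* Form the norm $M(y)=\max(|y|/2,\ \max_j|\langle t_j,y\rangle|)$. Let $z$ minimize its dual norm $M'$ on $s+V$. This takes no queries.

*Step 4.* Solve the consistent system $Ax=b-z$.

Step 3 is a form of the usual recovery of a primal solution from dual cuts; compare [10].

**3.1. Theorem.** *Let $d\ge1$ and $0<\varepsilon<1$. For every norm in $\mathcal N$, the algorithm finds an $\varepsilon$-solution with at most $N$ queries.*

*Proof.* For any norm within a factor two of $|\cdot|$, the balls in Steps 1 and 2 contain the minimizers, and the values on them lie in $[1/2,10]$. So $N$ steps give relative accuracy $\varepsilon$. This settles Step 1.

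In the other case, $M\le\|\cdot\|'$. At $s+w_j$ these two norms have the same value and the common subgradient $t_j$. Step 2 is therefore also a run of the method on $M$, whence
$$\min_{s+W}\|\cdot\|'\le\min_jM(s+w_j)\le(1+\varepsilon)\min_{s+W}M.$$
Applying (2.0.1) to both norms gives $\|z\|\le M'(z)\le(1+\varepsilon)\min_{s+V}\|\cdot\|$. ∎

## 4. A Lower Bound for Deterministic Methods

Assume that $d\ge16$. We answer queries without fixing the norm in advance. We keep a list of the pairs $(t_j,y_j)$ returned, omitting repetitions up to sign. We also keep two points $p\in s+V$ and $q\in s+W$, both initially equal to $s$. The answers will exclude neither $\|p\|<1$ nor $\|q\|'<1$. By (2.0.1), these two possibilities put the minimum on opposite sides of $1$.

As in [11], each query will move one of the points in a new direction. The main difficulty is that directions orthogonal to all earlier answers run out after order $d$ queries. Lemma 4.1 shows how to continue after that.

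Put $T=\lfloor d/16\rfloor$ and $\theta=10^{-3}$. Divide the queries into *phases* of length $T$. In phase $\ell=0,1,\dots$ let
$$r=\frac{\theta^\ell}{2\sqrt d},\qquad\gamma=\Big(\frac r{1000d}\Big)^2,\qquad\kappa=\frac{12\gamma}r,\qquad\sigma=\frac\gamma{4r\sqrt d},\qquad g_i=\Big(2-\frac iT\Big)\gamma .$$
Let $p_0,q_0$ be the positions of $p,q$ at the start of the phase. Every move will have length $r$ and be orthogonal to $p-p_0$ or $q-q_0$, respectively. Consequently
$$|p-p_0|,\ |q-q_0|\le r\sqrt T,\qquad|p-s|,\ |q-s|\le1/4.\tag{4.0.1}$$

We surround $p$ and $q$ by the sets
$$\begin{aligned}X(p)&=\{p+u+\xi-\langle\xi,q_0\rangle s:\ u\in V,\ |u|\le r/2,\ \xi\in W,\ |\xi|\le\sigma\},\\ Y(q)&=\{q+w+\eta-\langle\eta,p_0\rangle s:\ w\in W,\ |w|\le r/2,\ \eta\in V,\ |\eta|\le\sigma\}.\end{aligned}$$
Their points have length less than $3/2$. We have
$$\max_{y\in Y(q)}|\langle t,y\rangle|=|\langle t,q\rangle|+\varphi(t),\qquad\max_{t\in X(p)}|\langle t,y\rangle|=|\langle p,y\rangle|+\psi(y),$$
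where
$$\varphi(t)=\frac r2|t_W|+\sigma|(t-\langle t,s\rangle p_0)_V|,\qquad\psi(y)=\frac r2|y_V|+\sigma|(y-\langle y,s\rangle q_0)_W|.$$
The inner product of a point of $X(p)$ with a point of $Y(q)$ is
$$1+\langle\eta,p-p_0\rangle+\langle\xi,q-q_0\rangle+\langle u,\eta\rangle+\langle\xi,w\rangle+\langle\xi,q_0\rangle\langle\eta,p_0\rangle .$$
Thus, by (4.0.1),
$$|\langle t,y\rangle-1|\le2\sigma r\sqrt T+\sigma r+\sigma^2\le\gamma\qquad(t\in X(p),\ y\in Y(q)).\tag{4.0.2}$$

Call a pair *new* if it was listed in the present phase, and *old* otherwise. After $i$ queries of a phase, the following conditions will hold.

**(A)** Every new pair satisfies
$$|\langle t_j,q\rangle|+\varphi(t_j)<1-g_i,\qquad|\langle p,y_j\rangle|+\psi(y_j)<1-g_i .$$

**(B)** For a pair listed $k\ge1$ phases earlier, the numbers $\lambda_j=1-|\langle t_j,q_0\rangle|$ and $\mu_j=1-|\langle p_0,y_j\rangle|$ satisfy
$$\lambda_j\ge(2\theta)^{-k}(\gamma+\varphi(t_j)),\qquad\mu_j\ge(2\theta)^{-k}(\gamma+\psi(y_j)).$$

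**(C)** For the old pairs, the numbers $\delta_j=\langle p-p_0,y_j\rangle/\mu_j$ satisfy $|\delta_j|\le1/2$ and $\sum\delta_j^2\le i/100$. The same is true of the numbers $\langle t_j,q-q_0\rangle/\lambda_j$.

**(D)** The listed pairs are contact pairs of one norm in $\mathcal N$, and $|t_j|,|y_j|<2$.

These conditions hold initially, since the list is empty. As $g_i\le2\gamma$ and $4\theta<1/4$, conditions (B) and (C) imply that every old pair satisfies
$$|\langle t_j,q\rangle|+\varphi(t_j)<1-g_i-\lambda_j/4,\qquad|\langle p,y_j\rangle|+\psi(y_j)<1-g_i-\mu_j/4.\tag{4.0.3}$$
The construction is symmetric under the interchange of $V,p,t,X$ with $W,q,y,Y$.

The next proof combines three devices from discrepancy theory: an extreme point argument as in Beck and Fiala [1], the freezing of nearly violated constraints as in Lovett and Meka [9], and the removal of large eigenvalues as in Levy, Ramadas, and Rothvoss [8].

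**4.1. Lemma.** *Suppose that* (A)–(D) *hold with $i<T$, and let $z_1,z_2\in\mathbb R^m$. There is a unit vector $e\in V$ such that*

(i) *$e$ is orthogonal to $p,p_0,z_1,z_2$, and both members of every new pair;*

(ii) *$\kappa|\langle e,t_j\rangle|\le\lambda_j/4$ for every old pair;*

(iii) *condition* (C) *holds with $p-re$ and $i+1$ in place of $p$ and $i$.*

*Proof.* For each old pair put
$$a_j=\kappa(t_j-\langle t_j,s\rangle p_0)_V/\lambda_j,\qquad c_j=r(y_j)_V/\mu_j .$$
If the pair was listed $k$ phases earlier, (B) gives $|a_j|\le48\sqrt d\,(2\theta)^k$ and $|c_j|\le2(2\theta)^k$. Hence the quadratic form
$$Q(e)=\sum_j\big(d^{-1}\langle e,a_j\rangle^2+\langle e,c_j\rangle^2\big)$$
on $V$ has trace at most $T(48^2+4)\sum_{k\ge1}(2\theta)^{2k}<d/400$. It follows that $Q(e)\le|e|^2/100$ on a subspace of $V$ of codimension at most $d/4$.

Within this subspace impose (i). Require also that $e$ be orthogonal to $\sum\delta_jc_j$, and to every $c_j$ with $|\delta_j|\ge1/4$. By (C), there are at most $T$ such indices. We have imposed at most $3T+5\le d/2$ linear conditions, so a subspace $U$ of dimension at least $d/4$ remains.

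Let $e$ be an extreme point of
$$\{e\in U:\ |e|\le1,\ |\langle e,a_j\rangle|\le1/4\text{ for all }j\}.$$
If $|e|<1$, then at least $\dim U$ of the linear constraints are active. This gives $Q(e)\ge1/64$, which is impossible. So $|e|=1$. Since $e\perp p_0$, we have $\langle e,a_j\rangle=\kappa\langle e,t_j\rangle/\lambda_j$, and (ii) follows.

The move replaces $\delta_j$ by $\delta_j-\langle e,c_j\rangle$. Those $\delta_j$ with $|\delta_j|\ge1/4$ do not change, and the others change by at most $4\theta$. Because $e\perp\sum\delta_jc_j$, the sum of squares increases by $\sum\langle e,c_j\rangle^2\le1/100$. This proves (iii). ∎

**4.2. Lemma.** *Suppose that* (A)–(D) *hold with $i<T$. Any query can be answered, and one of $p,q$ moved, so that they hold with $i+1$.*

*Proof.* Write $g=g_i$. Consider first a proximal query. By (A), (D), (4.0.2), and (4.0.3), Lemma 2.2 applies to the list and the sets
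$$D\cup(1-\gamma)X(p),\qquad D\cup(1-\gamma)Y(q).$$
Let $(\tilde t,\tilde y,\tilde\alpha,\tilde\beta)$ be the answer for the resulting norm. This trial answer is not disclosed. It satisfies
$$|\langle\tilde t,\cdot\rangle|<(1-\gamma)^{-1}\text{ on }Y(q),\qquad|\langle\cdot,\tilde y\rangle|<(1-\gamma)^{-1}\text{ on }X(p).\tag{4.2.1}$$
By symmetry we may assume that $\tilde\alpha\ge\tilde\beta$. Take $e$ from Lemma 4.1 with $z_1=\tilde t$ and $z_2=\tilde y$, and put
$$I=D\cup\frac{X(p-re)}{1-g}\cup\{(1-4\gamma)\tilde t\},\qquad J=D\cup\frac{Y(q)+\kappa e}{1-g}\cup\{(1-4\gamma)\tilde y\}.\tag{4.2.2}$$

We check the hypotheses of Lemma 2.2 for these sets.

* All points involved have length less than $2$. This takes care of inner products with $D$.
* The listed pairs are compatible with the two middle sets. For new pairs use (A) and 4.1(i). For old pairs use (4.0.3), 4.1(ii), and 4.1(iii).
* If $t\in X(p-re)$, then $-3r/2\le\langle t,e\rangle\le-r/2$. So (4.0.2) gives, for $y\in Y(q)$,
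$$0<\langle t,y+\kappa e\rangle\le1-5\gamma<(1-g)^2 .$$
* The two single points are compatible with each other and with the list, because $(\tilde t,\tilde y)$ and the listed pairs are contact pairs of one norm. They are compatible with the middle sets by (4.2.1), since $e\perp\tilde t,\tilde y$ and $1-4\gamma<(1-\gamma)(1-g)$.

Now take the norm given by Lemma 2.2, return its answer $(t,y,\alpha,\beta)$, and replace $p$ by $p-re$. Conditions (B), (C), and (D) hold, as does (A) for the pairs already listed. The inequality in (A) for $y$ follows from $\|\cdot\|<1$ on $I$.

It remains to prove the inequality for $t$. Because of the single points in (4.2.2), Lemma 2.1 applies with $\Delta=5\gamma$ and gives
$$|\alpha t-\tilde\alpha\tilde t|\le\sqrt{40\gamma}\,|v|.$$
Since $|v|\le2\tilde\alpha+2\tilde\beta\le4\tilde\alpha$, we have $|\tilde\alpha\tilde t|\ge|v|/8$. Thus $|\alpha t|\ge|v|/10$ and $\alpha\ge|v|/20$. As $e\perp\tilde t$,
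$$\kappa|\langle e,t\rangle|\le20\kappa\sqrt{40\gamma}\le2\gamma/d\le\gamma/T .$$
Since $\|\cdot\|'<1$ on $J$, we conclude that
$$|\langle t,q\rangle|+\varphi(t)<1-g+\kappa|\langle e,t\rangle|\le1-g_{i+1}.$$

For a primal search, let $z_1,z_2$ span the subspace of the query, and omit the single points from (4.2.2). The same argument applies, now with $\langle e,t\rangle=0$. A dual search is symmetric. ∎

**4.3. Lemma.** *If* (A)–(D) *hold at the end of a phase, they hold at the start of the next.*

*Proof.* Only (B) needs proof. Mark the quantities of the next phase by $+$. Both $r$ and $\sigma$ are multiplied by $\theta$, and $\gamma^+=\theta^2\gamma$. By (4.0.1),
$$\varphi^+(t_j)\le\theta\big(\varphi(t_j)+2\sigma r\sqrt T\big)\le\theta(\varphi(t_j)+\gamma/8).$$
Hence $\gamma^++\varphi^+(t_j)\le\theta(\gamma+\varphi(t_j))$. For a pair of the phase just ended, (A) gives $\lambda_j^+\ge\gamma+\varphi(t_j)$. For an older pair, (C) gives $\lambda_j^+\ge\lambda_j/2$. In both cases the bound on $\lambda_j^+$ follows. The argument for $\mu_j^+$ is symmetric. ∎

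**4.4. Theorem.** *Fix $A$ and $b$ with $d\ge16$. Suppose that a deterministic method finds an $\varepsilon$-solution for every norm in $\mathcal N$ with at most $N$ queries. Then*
$$N\ge\frac d{450}\log\frac1{4\cdot10^6d^3\varepsilon}.\tag{4.4.1}$$
*In particular, $N\ge(d/1800)\log(1/\varepsilon)$ if $\varepsilon\le(1000d)^{-4}$.*

*Proof.* Answer the queries as above. By (D) and (Q1), the answers given at any stage are those of a norm in $\mathcal N$. So the method stops after at most $N$ queries, with some residual $z\in s+V$.

Treat $\{z\}$ as one more primal search. It falls in a phase $\ell\le N/T$. The norm constructed for it reproduces all earlier answers, and
$$\|p-re\|<1-\gamma,\qquad\|q+\kappa e\|'<1-\gamma,\qquad\langle z,q+\kappa e\rangle=1 .$$
For this norm, $\|z\|>1+\gamma$, while the minimum is less than $1$. Therefore
$$\varepsilon>\gamma\ge\theta^{2N/T}/(4\cdot10^6d^3).$$
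Since $T\ge d/32$ and $32\log10^6<450$, we obtain (4.4.1). If $\varepsilon\le(1000d)^{-4}$, then $4\cdot10^6d^3\le\varepsilon^{-3/4}$, which gives the last assertion. ∎

The two duality maps provide separation from the unit ball and linear optimization over it. The same bound holds for deciding whether the ball meets a given flat.

**4.5. Corollary.** *Let $d\ge16$. The bound* (4.4.1) *holds for any deterministic method which distinguishes the norms in $\mathcal N$ with $\min_{s+V}\|\cdot\|\le1-\varepsilon$ from those with $\min_{s+V}\|\cdot\|\ge1+\varepsilon$.*

*Proof.* When the method stops, (A) and (4.0.3) allow us to apply Lemma 2.2 with $I=D\cup\{p/(1-\gamma)\}$ and $J=D$. They also allow $I=D$ and $J=D\cup\{q/(1-\gamma)\}$. Both norms reproduce the answers. The first has minimum less than $1-\gamma$, and the second has minimum greater than $1+\gamma$. So again $\varepsilon>\gamma$. ∎

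## 5. A Lower Bound for Randomized Methods

Against a randomized method, the norm must be chosen before the queries are made. We nest independent random quadratic problems, each in a small neighborhood of the solution of the preceding one. Methods are assumed measurable, $d$ is assumed larger than a suitable absolute constant, and $c,C$ denote positive absolute constants.

Choose $d$-dimensional subspaces $V_1\subset V$ and $W_1\subset W$, with unit vectors $e_V\in V_1$ and $e_W\in W_1$. Put $E=V_1\oplus W_1$. Let $Z$ be a uniformly distributed $d$-dimensional subspace of $E$, and let $P$ be the orthogonal projection on $E\ominus Z$. Almost surely there are unique $\bar\xi\in V_1$ and $\bar\eta\in W_1$ with
$$\bar\xi-e_W\in Z,\qquad\bar\eta-e_V\in E\ominus Z .$$
Let $\vartheta$ be the smallest principal angle between $Z$ and $V_1$. Then
$$|P\xi|\ge|\xi|\sin\vartheta\quad(\xi\in V_1),\qquad|\eta-P\eta|\ge|\eta|\sin\vartheta\quad(\eta\in W_1).\tag{5.0.1}$$

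The following lemma adapts to projections an argument of Braverman, Hazan, Simchowitz, and Woodworth [3] for Wishart matrices.

**5.1. Lemma.** *Suppose that at most $d/2$ vectors of $V_1\cup W_1$, including $e_V$ and $e_W$, are chosen successively, the image of each under $P$ being disclosed. Let $U$ be their span. With probability at least an absolute constant $c_0>0$,*
$$\sin\vartheta\ge d^{-2},\qquad\operatorname{dist}(\bar\xi,U)>d^{-2},\qquad\operatorname{dist}(\bar\eta,U)>d^{-2}.$$

*Proof.* We may represent $Z$ as the graph of $M=G_1G_2^{-1}:V_1\to W_1$, where $G_1,G_2$ are independent standard Gaussian matrices. Then $\tan\vartheta$ is the least singular value of $M$, while $M\bar\xi=-e_W$ and $M^T\bar\eta=e_V$.

Let $\nu$ be the least singular value of $G_1$, with right singular vector $u$. By Szarek [16], $c\tau\le\Pr(\nu\le\tau/\sqrt d)\le C\tau$ for $0<\tau\le1$. Also
$$\nu/\|G_2\|_{\rm op}\le\tan\vartheta\le\nu/|G_2u|.$$
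Here $\|G_2\|_{\rm op}$ has mean at most $2\sqrt d$, and $|G_2u|\ge\sqrt d/2$ with probability at least $1/2$, given $G_1$. Hence the event $\mathcal A=\{\tan\vartheta\le\tau/d\}$ satisfies
$$c\tau\le\Pr(\mathcal A)\le C\tau.\tag{5.1.1}$$
In particular, $\Pr(\sin\vartheta<d^{-2})\le C/d$.

We claim that the lower bound in (5.1.1) persists, with another constant, conditionally on the disclosed images. These determine subspaces $Z_0\subset Z$ and $Z_1\subset E\ominus Z$. Each vector outside the current $Z_0\oplus Z_1$ almost surely enlarges both by one dimension, so they have a common dimension $k\le d/2$. By rotation invariance, applied one vector at a time, $Z\ominus Z_0$ is conditionally uniform in $\tilde E=E\ominus(Z_0\oplus Z_1)$.

Almost surely $V_1\cap Z_0=\{0\}$. Thus $V_1\cap Z_1^\perp$, which has dimension at least $d-k$, projects injectively into $\tilde E$. The projection $\tilde\xi$ of one of its points $\xi$ satisfies
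$$|\tilde\xi|\le|\xi|,\qquad\operatorname{dist}(\tilde\xi,Z\ominus Z_0)=\operatorname{dist}(\xi,Z).$$
So $\vartheta$ is at most the corresponding angle in a problem of dimension $d-k\ge d/2$. Applying (5.1.1) to that problem proves the claim.

Let $0<\delta<1$ and $\Lambda=\delta\sqrt d/\tau$. The singular vectors of $M$ are uniformly distributed, independently of its singular values. The least ones have inner products of modulus at least $\delta/\sqrt d$ with $e_V$ and $e_W$, except with probability $C\delta$. Therefore
$$\Pr\big(\mathcal A\text{ and }\min(|\bar\xi|,|\bar\eta|)<\Lambda\big)\le C\tau\delta.\tag{5.1.2}$$

Let $\mathcal B$ be the event that at least one of the following holds:

* some $\xi\in U\cap V_1$ has $|\xi|\ge\Lambda-1$ and $|P(\xi-e_W)|\le d^{-2}$;
* some $\eta\in U\cap W_1$ has $|\eta|\ge\Lambda-1$ and $|(\mathrm{Id}-P)(\eta-e_V)|\le d^{-2}$.

This event is determined by the disclosed images. If it occurs and $\sin\vartheta\ge d^{-2}$, then (5.0.1) gives $\max(|\bar\xi|,|\bar\eta|)\ge\Lambda-2$.

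The number $1/|G_1^{-1}e_W|$ is distributed as the distance from one row of $G_1$ to the span of the others. Hence $|\bar\xi|$ is distributed as a quotient $\chi_d/\chi_1$ of independent chi variables, and by symmetry so is $|\bar\eta|$. For $\tau\le\delta$ this gives $\Pr(\mathcal B)\le C\tau/\delta+C/d$.

By the claim and (5.1.2), with probability at least
$$c\tau(1-C\tau/\delta-C/d)-C\tau\delta-C/d,$$
the event $\mathcal B$ fails, $|\bar\xi|,|\bar\eta|\ge\Lambda$, and $\sin\vartheta\ge d^{-2}$. Choosing $\delta$ small, then $\tau$ small, and then $d$ large makes this at least a positive constant. In that situation neither $\bar\xi$ nor $\bar\eta$ is within $d^{-2}$ of $U$, since its projection on $U$ would make $\mathcal B$ occur. ∎

Put $K=d^8$, and let $H=KP+K^{-1}(\mathrm{Id}-P)$ on $s^\perp$. As $H$ is positive definite and preserves $E$, there are unique $\xi\in V_1$ and $\eta\in W_1$ with
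$$\eta-e_V=H(\xi-e_W).\tag{5.1.3}$$
Taking the inner product with $\xi$ shows that $|\xi|\le2K^2$. Moreover,
$$P(\xi-\bar\xi)=K^{-1}P(\eta-e_V),\qquad(\mathrm{Id}-P)(\eta-\bar\eta)=K^{-1}(\mathrm{Id}-P)(\xi-e_W).$$
Suppose that $\sin\vartheta\ge d^{-2}$. By (5.0.1), $|\bar\xi|,|\bar\eta|\le d^2$, and $\Delta=\max(|\xi-\bar\xi|,|\eta-\bar\eta|)$ satisfies $\Delta\le d^2(\Delta+d^2+1)/K$. So $\Delta\le3d^{-4}$. On the event of Lemma 5.1 we therefore have
$$\operatorname{dist}(\xi,U)>2/K,\qquad\operatorname{dist}(\eta,U)>2/K.\tag{5.1.4}$$

Below, $B(z,R)$ denotes a closed Euclidean ball in $s^\perp$.

**5.2. Lemma.** *Let $f$ be a strictly convex $C^1$ function on $s^\perp$ whose Hessian on $B(z,R)$ has spectrum in $[1/K,K]$. Let $l$ be its affine tangent function at $z$, and let $H_0$ be symmetric with spectrum in $[1/K,K]$. Then there is a strictly convex $C^1$ function $\tilde f\ge f$ which equals $f$ outside $B(z,R/2)$ and equals*
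$$l(p)+\tfrac12\langle p-z,H_0(p-z)\rangle+\mathrm{const}$$
*on $B(z,R_1)$, where $R_1=R/(20K^2)$.*

*Proof.* Put $a=KR_1^2$. Let $\Theta(u,w)=(u+w+\zeta(u-w))/2$, where $\zeta$ is convex and $C^1$, with $\zeta(u)=|u|$ for $|u|\ge a$. Let $\omega$ be strictly convex and $C^1$ on $[0,\infty)$, equal to $u^2/2$ for $u\le\sqrt KR_1$, with derivative less than $2\sqrt KR_1$. Define
$$\tilde f=l+\Theta\Big(f-l,\ 2a+\omega\big(\langle p-z,H_0(p-z)\rangle^{1/2}\big)\Big).\tag{5.2.1}$$
The function $\Theta$ is convex and dominates the maximum. Its partial derivatives are nonnegative with sum $1$. Both of its arguments in (5.2.1) are strictly convex and $C^1$, so $\tilde f$ is too, and $\tilde f\ge f$.

On $B(z,R_1)$ the first argument is at most $a/2$, so $\Theta$ equals the second. For $|p-z|\ge R/2$, convexity gives
$$f-l\ge R|p-z|/(4K)\ge3a+2KR_1|p-z|,$$
so $\Theta$ equals the first. ∎

We now construct the norms. Let $P_1,P_2,\dots$ be independent copies of $P$. Start with $f_0(p)=(1+|p|^2)^{1/2}$ and $p_0=q_0=0$. Suppose that $f_k$, $p_k\in V_1$, and $q_k=\nabla f_k(p_k)\in W_1$ have been defined, and that the Hessian of $f_k$ has spectrum in $[1/K,K]$ on
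$$B_k=B(p_k,K^{-9k}).$$
Put $R=K^{-9k}$, $\rho=R/K^7$, and $z=p_k+\rho(e_V+e_W)$. We use (5.2.1) twice.

First apply it on $B_k$ with $H_0=\mathrm{Id}$. The result has Hessian $\mathrm{Id}$ on $\hat B=B(z,R/(40K^2))$, and its gradient at $z$ is $q_k+\rho(e_V+e_W)$. Then apply it on $\hat B$, with the matrix $H$ belonging to $P_{k+1}$. Call the result $f_{k+1}$. It has Hessian $H$ on $B(z,R/(800K^4))$.

With $\xi,\eta$ from (5.1.3), put
$$p_{k+1}=p_k+\rho(e_V+\xi),\qquad q_{k+1}=q_k+\rho(e_W+\eta).\tag{5.2.2}$$
Since $|p_{k+1}-z|\le3K^2\rho$, we have $B_{k+1}\subset B(z,R/(800K^4))\subset B_k$. By (5.1.3), $\nabla f_{k+1}(p_{k+1})=q_{k+1}$. The construction can thus be continued. Note that $p_k$ minimizes $f_k$ on $V$, and that all later changes take place inside $B_k$.

Define
$$\|a(s+p)\|_k=|a|f_k(p)\qquad(a\ne0,\ p\in s^\perp),$$
and let $\|\cdot\|_k=|\cdot|$ on $s^\perp$. This is a norm in $\mathcal N$. Indeed, $f_k$ is $C^1$ and strictly convex, equals $f_0$ outside $B_0$, and lies between $1$ and $\sqrt2$ on $B_0$. Its contact pairs with $t\notin s^\perp$ are, up to sign,
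$$t=(s+p)/f_k(p),\qquad y=\nabla f_k(p)+\big(f_k(p)-\langle\nabla f_k(p),p\rangle\big)s.\tag{5.2.3}$$
We say that a query with this answer *lands* at $p$.

**5.3. Lemma.** *Fix $P_1,\dots,P_k$, and put $T=\lfloor d/16\rfloor$. Let a deterministic method make $T$ queries to $\|\cdot\|_{k+1}$. With probability at least $c_0$, none lands in $B_{k+1}$.*

*Proof.* Write $P=P_{k+1}$. Disclose the images under $P$ of $e_V,e_W,p_k,q_k$. For each query, disclose also the images of the $V_1$- and $W_1$-components of a basis of the subspace in (Q2). This involves at most $4+4T\le d/2$ vectors. Let $U$ be the span of the vectors used so far.

If a query lands at $p$, and $q=\nabla f_{k+1}(p)$, then (Q2) and (5.2.3) give
$$(\hat\alpha p+\beta q)_E\in U,\qquad\hat\alpha=\alpha/f_{k+1}(p),\qquad\hat\alpha+\beta>0.\tag{5.3.1}$$

We first show that the disclosed images determine the answer, so that Lemma 5.1 applies. Let $\tilde P$ be another value of $P$ which agrees with it on $U$. By (Q1), it suffices to show that the answering pair is a contact pair for $\tilde P$ also.

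This is clear unless the query lands at a point $p\in\hat B$, since the norm is independent of $P$ elsewhere. For $p\in\hat B$, put $u=p-z$. By (5.2.1),
$$q=q_k+\rho(e_V+e_W)+\nu_1Pu+\nu_2(u-Pu),\qquad\nu_1,\nu_2>0 .$$
Since $z,q_k,e_V,e_W\in U$, it follows from (5.3.1) that $P$ and $\tilde P$ agree on the vector
$$(\hat\alpha+\beta\nu_1)Pu+(\hat\alpha+\beta\nu_2)(u-Pu).$$
Both coefficients are positive. Hence $Pu$ is in the range of $\tilde P$, and $u-Pu$ is in its kernel, so $\tilde Pu=Pu$. By (5.2.1), the two versions of $f_{k+1}$ have the same value and gradient at $p$, as required.

Now suppose that a query lands at $p\in B_{k+1}$. Then $|p-p_{k+1}|\le\rho/K^2$ and $|q-q_{k+1}|\le\rho/K$. If $\hat\alpha\ge\beta$, divide the vector in (5.3.1) by $\hat\alpha$ and project on $V_1$. As $q_{k+1}\in W_1$, this gives a point of $U$ within $2\rho/K$ of $p_{k+1}$. By (5.2.2), $\operatorname{dist}(\xi,U)\le2/K$. If $\hat\alpha<\beta$, we find in the same way that $\operatorname{dist}(\eta,U)\le2/K$. Either conclusion contradicts (5.1.4), which holds with probability at least $c_0$. ∎

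**5.4. Theorem.** *There are absolute constants $c,C>0$ with the following property. Fix $A$ and $b$ with $d\ge C$, and let $\varepsilon\le d^{-C}$. Suppose that a randomized method makes at most $N$ queries and, for every norm in $\mathcal N$, finds an $\varepsilon$-solution with probability at least $1/2$. Then*
$$N\ge c\,\frac{d\log(1/\varepsilon)}{\log d}.$$

*Proof.* Let $L$ be the largest integer with $K^{-18L-2}\ge\varepsilon$, and use the random norm $\|\cdot\|_L$. Fix the random choices of the method. After it has stopped with residual $s+\hat p$, let it repeat the primal search $\{s+\hat p\}$ indefinitely. This query lands at $\hat p$.

Let $N_k$ be the index of the first query landing in $B_k$, with $N_k=\infty$ if there is none. These indices are nondecreasing in $k$. By (Q1), a query lands in $B_k$ for $\|\cdot\|_L$ if and only if it does so for $\|\cdot\|_k$, and otherwise the two answers coincide. Thus $P_1,\dots,P_k$ determine $N_0,\dots,N_k$ and the queries up to the $N_k$th.

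If $N_k<\infty$, apply Lemma 5.3 to the $T$ queries beginning with that one. In every case we get
$$\Pr(N_{k+1}\ge N_k+T\mid P_1,\dots,P_k)\ge c_0\qquad(k<L).$$
So $N_L/T$ stochastically dominates a binomial variable with parameters $L$ and $c_0$. For $C$ large, $L$ is large enough that $N_L\ge c_0LT/2$ with probability greater than $1/2$.

If $\hat p\notin B_L$, convexity gives
$$f_L(\hat p)-f_L(p_L)\ge K^{-18L}/(2K)>\varepsilon f_L(p_L).$$
Success therefore implies $N_L\le N+1$. Averaging over the random choices of the method, we conclude that $N+1\ge c_0LT/2$. Since $L$ has order $\log(1/\varepsilon)/\log d$, the theorem follows. ∎

## 6. Concluding Remarks

Theorems 3.1 and 4.4 show that, for $d\ge16$ and $k$ at least a constant multiple of $d\log d$, the best worst-case relative error of a deterministic method after $k$ queries is $\exp(-\Theta(k/d))$. In particular, no method of this kind has a superlinear error bound which holds uniformly over $\mathcal N$. This includes the algorithm of [14].

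The results count queries and not arithmetic operations. They concern a norm accessible only through those queries, with proximal maps taken in the fixed Euclidean metric. They do not restrict methods for an explicitly known norm, such as an $l_p$ norm, or methods which evaluate second derivatives. We have not removed the factor $\log d$ in Theorem 5.4. It arises because each random quadratic problem costs order $d$ queries but reduces the scale by a power of $d$. Whether randomization can actually save this factor is left open.
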